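# A converse of the transportation formula for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transportation formula turns a bundle of oracle answers for a maximal monotone operator $T$ on $\mathbb R^N$ into inclusions $\hat s\in T^{\hat\varepsilon}(\hat x)$. We ask how much more the same bundle implies. Suppose the bundle is exact, or more generally additive, and $s\in T^\varepsilon(x)$ holds for every operator consistent with it. We prove that some convex sum, at a possibly different point, has $\hat s=s$ and $\hat\varepsilon\le(3+2\sqrt2)\,\varepsilon$. This constant is optimal for additive bundles in every dimension, and exact bundles require at least $3$ when $N\ge2$. For bundles of either kind with $m$ elements, the worst factor tends to $1$ as $N\to\infty$ if and only if $\log m=o(\sqrt N)$. We also consider variational inequalities on a compact convex set, for the monotone operators with values in a symmetric convex set. Any deterministic oracle method that guarantees a gap of $\varepsilon$ on this class has collected an accuracy certificate of residual at most $24\varepsilon$.

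**Keywords:** maximal monotone operators, enlargements, transportation formula, bundle methods, accuracy certificates.

**AMS subject classification:** Primary: 47H05; Secondary: 65K15, 90C25, 52A21.

## 1 Introduction and motivation

Let $T$ be a maximal monotone operator on $\mathbb R^N$, known only through an oracle. For $\varepsilon\ge0$, its enlargement [2] is

$$T^\varepsilon(x):=\{s:\ \langle v-s,\,y-x\rangle\ge-\varepsilon\ \text{ for all } y\in\mathbb R^N,\ v\in T(y)\}.$$

Take a bundle of triplets $\mathcal B=\{(\varepsilon_i,z^i,w^i)\}_{i=1}^m$ with $w^i\in T^{\varepsilon_i}(z^i)$, and weights $\alpha$ in the unit simplex. Form the *convex sum*

$$\hat x:=\sum_i\alpha_iz^i,\qquad \hat s:=\sum_i\alpha_iw^i,\qquad \hat\varepsilon:=\sum_i\alpha_i\big[\varepsilon_i+\langle z^i-\hat x,\,w^i-\hat s\rangle\big].\tag{1}$$

The transportation formula [3] states that $\hat s\in T^{\hat\varepsilon}(\hat x)$. This is how the bundle method of Burachik, Sagastizábal and Svaiter [4] obtains elements of the enlargement. Those authors point out that the formula is weaker than its counterpart for $\varepsilon$-subdifferentials, being confined to convex sums.

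We ask whether this weakness lies in the formula or in the data. Call a maximal monotone $T$ *consistent* with $\mathcal B$ if $w^i\in T^{\varepsilon_i}(z^i)$ for all $i$. Say that $\mathcal B$ *implies* $(\varepsilon,x,s)$ if $s\in T^\varepsilon(x)$ for every consistent $T$.

A bundle does imply more than its convex sums. On the line, the answers $-1\in T(-1)$ and $1\in T(1)$ force $0\in T^{3/2}(1/2)$, although every convex sum has $\hat x=\hat s$. A stopping test, however, looks only at $s$ and $\varepsilon$. We therefore define the *loss* of $\mathcal B$ as the least $C\ge1$ such that every implied triplet $(\varepsilon,x,s)$ is matched by a convex sum with

$$\hat s=s\qquad\text{and}\qquad\hat\varepsilon\le C\varepsilon .$$

It measures the most that any other rule of inference could gain over (1).

We consider bundles that are *additive*, in the terminology of [15]:

$$\langle z^i-z^j,\,w^i-w^j\rangle\ge-\varepsilon_i-\varepsilon_j\qquad\text{for all } i,j.\tag{2}$$

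An additive bundle is *exact* when all the $\varepsilon_i$ vanish, as for raw oracle answers. Condition (2) also holds for convex sums of such answers, and for $\varepsilon_i$-subgradients of a convex function. Without it the loss can be arbitrarily large (Remark 4.3). Our results are the following.

- The loss of an additive bundle is at most $3+2\sqrt2$, whatever its size and the dimension (Theorem 3.4).
- For additive bundles this constant is optimal in every dimension. For exact bundles the best constant is at least $3$ when $N\ge2$; we do not determine it (Theorem 4.6).
- For either kind of bundle, the worst loss with $m$ elements tends to $1$ as $N\to\infty$ exactly when $\log m=o(\sqrt N)$ (Theorem 4.6).
- A converse with constant $24$ holds for exact bundles in variational inequalities on a compact convex set, even when the values of $T$ are known to lie in a given symmetric convex set (Theorem 5.1).

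The closest earlier results concern the case $\varepsilon=0$ [9], bundles that are small relative to the dimension [13], and convex minimization [11]. We know of no converse for monotone operators with $\varepsilon>0$ and $m>N$, which is the situation of a method that keeps a rich bundle.

Section 2 reduces the question to one about a quadratic form. The converse is proved in § 3 and its sharpness is examined in § 4. Variational inequalities are treated in § 5. In § 6 we list what remains open and return to the related work.

## 2 Preliminary results

### 2.1 Notation and assumptions

From now on bundles are finite, nonempty and, except in Remark 4.3, additive.

- $\Delta$ is the unit simplex of the appropriate size, and $e_1,e_2,\dots$ are the coordinate vectors.
- For a symmetric bilinear form $\beta$ we write $\beta(h):=\beta(h,h)$.
- $E:=\mathbb R^N\times\mathbb R^N$ carries the form $q((x,s),(y,v)):=\frac12(\langle x,v\rangle+\langle y,s\rangle)$.
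- We set $(P|Q):=(P+Q,P-Q)\in E$. Then $q((P|Q))=\|P\|^2-\|Q\|^2$, so $q$ has signature $(N,N)$.
- We abbreviate $a^i:=(z^i,w^i)$, $\hat a:=(\hat x,\hat s)$ and $a:=(x,s)$.

The *margin* of $b\in E$ is

$$\mu(b):=\min_i\,[\varepsilon_i+q(a^i-b)],$$

and $b$ is *admissible* if $\mu(b)\ge0$. Thus $T$ is consistent with $\mathcal B$ exactly when its graph consists of admissible pairs. An admissible pair can be appended to the bundle, with error $0$, without destroying (2).

Expanding (1) gives, for all $\alpha\in\Delta$ and $b\in E$,

$$\sum_i\alpha_i[\varepsilon_i+q(a^i-b)]=\hat\varepsilon+q(\hat a-b),\tag{3}$$

$$\hat\varepsilon=\tfrac12\sum_{i,j}\alpha_i\alpha_j[\varepsilon_i+\varepsilon_j+q(a^i-a^j)]\ \ge0 .\tag{4}$$

Taking $b=a^j$ in (3) shows that convex sums can be appended as well.

### 2.2 Admissible pairs

The next two lemmas adapt the extension argument of Debrunner and Flor [5].

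**Lemma 2.1** *For every continuous map $b:\Delta\to E$ there is $\alpha\in\Delta$ such that $\mu(b(\alpha))=\hat\varepsilon+q(\hat a-b(\alpha))$.*

*Proof.* Put $f_i(\alpha):=\varepsilon_i+q(a^i-b(\alpha))$. By Brouwer's theorem, $\alpha\mapsto \mathrm{Proj}_\Delta(\alpha-f(\alpha))$ has a fixed point. At that point $\min_if_i(\alpha)=\sum_i\alpha_if_i(\alpha)$, and (3) applies. □

**Lemma 2.2** *Let $(y,v)$ be admissible and $W_0:=\mathrm{conv}\{v,w^1,\dots,w^m\}$. There is a consistent maximal monotone $T$ with $v\in T(y)$, with domain $\mathbb R^N$ and with values in $W_0$.*

*Proof.* By Zorn's lemma, choose $G\subset\mathbb R^N\times W_0$ maximal among the monotone sets of admissible pairs that contain $(y,v)$.

Fix $z\in\mathbb R^N$, and append finitely many pairs of $G$ to the bundle. Lemma 2.1 with $b(\alpha)=(z,\hat s)$, together with (4), gives a pair in $\{z\}\times W_0$ that is admissible for the enlarged bundle. By compactness of $W_0$, some admissible $(z,g)$ with $g\in W_0$ is monotonically related to all of $G$. Hence it belongs to $G$, and $G$ has full domain.

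Let $T$ be a maximal monotone extension of $G$, and let $w\in T(z)$. The set $Z:=\{g\in W_0:(z,g)\text{ is admissible}\}$ is closed and convex. Given $d\in\mathbb R^N$, choose $(z+td,g_t)\in G$ for $t>0$. Monotonicity gives $\langle w,d\rangle\le\langle g_t,d\rangle$, and the cluster points of $g_t$ as $t\downarrow0$ lie in $Z$. So $w$ cannot be strictly separated from $Z$, and $w\in Z$. □

Consequently, for $\varepsilon\ge0$,

$$\mathcal B\text{ implies }(\varepsilon,x,s)\iff \varepsilon+q(b-a)\ge0\ \text{ for every admissible } b.\tag{5}$$

Nothing changes if, as in [4], one considers only operators that are everywhere defined and have a zero. Indeed, after appending $b$, Lemma 2.1 supplies an admissible pair $(\hat x,0)$, which can also be appended.

For small bundles the formula misses nothing. This is the familiar tightness of convex relaxations in high dimension (compare [13]), and we record it for contrast.

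**Proposition 2.3** *If $m\le N$ and $\mathcal B$ implies $(\varepsilon,x,s)$, then some convex sum has $\hat a=a$ and $\hat\varepsilon\le\varepsilon$.*

*Proof.* The subspace $\{d\in E:q(d,a^i-a^1)=0\text{ for all }i\}$ has dimension at least $N+1$, so $q$ takes both signs on it. For $d$ in this subspace,

$$\mu(b+td)=\mu(b)+2t\,q(d,b-a^1)+t^2q(d).$$

If $\mu(b)\ne0$, choose $q(d)$ of the opposite sign. This polynomial then has a positive and a negative root. The affine function $t\mapsto\varepsilon+q(b+td-a)-\mu(b+td)$ is nonnegative at both roots by (5), hence also at $t=0$.

Thus $\mu(b)\le\varepsilon+q(b-a)$ for every $b$, that is,

$$\sup_b\,\min_i\,[\varepsilon_i+q(a^i)-2q(a^i-a,b)]\le\varepsilon+q(a).$$

Linear programming duality and (3) give the required weights. □

## 3 Reversing the transportation formula

### 3.1 Systems and their depth

Let $\beta$ be a nondegenerate symmetric bilinear form on a finite-dimensional space $F$. We call a finite family $\{k^i\}\subset F$ a *system* if

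$$\beta(k^i,k^j)\le1\qquad\text{for all } i,j .$$

Its *polar* $\Pi$ and its *depth* $c\in[0,+\infty]$ are

$$\Pi:=\{h\in F:\beta(k^i,h)\le1\text{ for all }i\},\qquad c:=-\inf_{h\in\Pi}\beta(h).$$

The polyhedron $\Pi$ contains every $k^i$ and a neighbourhood of $0$. We need two lower bounds on the depth.

**Lemma 3.1** *If $\beta$ has signature $(N,N)$ with $N\ge1$, every system has depth $c\ge1$.*

*Proof.* Clearly $c>0$, and we may assume $c<\infty$. A quadratic function that is bounded below on a polyhedron attains its infimum there [7]. Let $h$ be a minimizer. Since $k^i\in\Pi$, optimality gives $\beta(h,k^i-h)\ge0$, that is, $\beta(k^i,-h/c)\le1$. Therefore $-h/c\in\Pi$, and $-1/c=\beta(-h/c)\ge-c$. □

The second bound involves the size of the system. Its proof combines a rounding and duality argument of the type used in [12] with a fixed-point choice of weights.

**Lemma 3.2** *If $\beta$ has signature $(N,N)$ with $N\ge1$, the depth of a system $k^0,\dots,k^m$ satisfies*

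$$N\le400\,c^3\log^2(2m+2).$$

*Proof.* Assume $c<\infty$ and put $\Lambda:=20c\log(2m+2)$.

*Step 1: a homogeneous inequality.* For $\pi\in\Delta$, set

$$\bar k:=\sum_i\pi_ik^i,\qquad \rho_i=\rho_i(\pi):=2-\beta(k^i,\bar k)\ge1.$$

If $|\beta(k^i,h)|\le\rho_i$ for all $i$, then both points $\frac12(\bar k\pm h)$ lie in $\Pi$. Averaging their values gives $\beta(\bar k)+\beta(h)\ge-4c$. Since $\beta(\bar k)\le1\le c$, homogeneity yields

$$-\beta(h)\le5c\,\max_i\ \beta(k^i,h)^2/\rho_i^2\qquad\text{for all }h\in F.\tag{6}$$

*Step 2: replacing the maximum by an average.* Let $g_0,\dots,g_m$ be centered Gaussian variables with variances at most $\sigma^2>0$. From $\mathbb E\,e^{g_i^2/4\sigma^2}\le\sqrt2$ and Jensen's inequality,

$$\mathbb E\max_ig_i^2\le4\sigma^2\log(2m+2).$$

Fix a basis of $F$, and apply (6) to a centered Gaussian vector $h$ whose covariance $\Sigma$ has trace one. We obtain

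$$\max_{\pi'\in\Delta}\ \mathbb E\Big[\beta(h)+\Lambda\sum_i\pi_i'\,\beta(k^i,h)^2/\rho_i(\pi)^2\Big]\ge0 .$$

The expectation is bilinear in $(\Sigma,\pi')$. By the minimax theorem, one $\pi'$ makes it nonnegative for all $\Sigma$. The set of such $\pi'$ is convex, and its graph as a function of $\pi$ is closed. By Kakutani's theorem we may therefore take $\pi'=\pi$. Put $u^i:=\sqrt{\pi_i}\,k^i/\rho_i$. Covariances of rank one then give

$$\beta(h)+\Lambda\sum_i\beta(u^i,h)^2\ge0\qquad\text{for all }h\in F.\tag{7}$$

*Step 3: eigenvalues.* Let $Y$ be the span of the $u^i$, and $Y^\perp$ its $\beta$-orthogonal complement. By (7), $\beta\ge0$ on $Y^\perp$. If $h\in Y^\perp$ and $\beta(h)=0$, then $h$ is in the kernel of the semidefinite form (7). This means $\beta(h,\cdot)=0$, so $h=0$. Hence $\beta$ is positive definite on $Y^\perp$, and $F=Y\oplus Y^\perp$. It follows that the Gram matrix $G:=(\beta(u^i,u^j))$ has $N$ negative eigenvalues.

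If $G\gamma=\theta\gamma$ with $\|\gamma\|=1$, then (7) at $h=\sum_i\gamma_iu^i$ reads $\theta+\Lambda\theta^2\ge0$. So every negative eigenvalue is at most $-1/\Lambda$, and

$$\frac N{\Lambda^2}\le\operatorname{tr}G^2\le\sum_i\frac{\pi_i}{\rho_i^2}\sum_j\pi_j\,\beta(k^i,k^j)^2.\tag{8}$$

*Step 4: entries.* Put $S_{ij}:=1-\beta(k^i,k^j)\ge0$. Since $\frac12(k^i+k^j)\in\Pi$, we have $-4c\le2+2\beta(k^i,k^j)$, that is, $S_{ij}\le2c+2$. Therefore

$$\beta(k^i,k^j)^2=1+S_{ij}(S_{ij}-2)\le1+2cS_{ij}.$$

Because $\sum_j\pi_jS_{ij}=\rho_i-1$ and $c\ge1$, the inner sum in (8) is at most $c(2\rho_i-1)\le c\rho_i^2$. We conclude that $N\le c\Lambda^2$. □

### 3.2 From bundles to systems

Define

$$\kappa_{m,N}:=\min\Big\{1,\ \Big(\frac{20\log(2m+2)}{\sqrt N}\Big)^{1/3}\Big\},\qquad C(\kappa):=\big(\kappa+\sqrt{1+\kappa^2}\big)^2 .$$

Lemmas 3.1 and 3.2 say that $c^{-1/2}\le\kappa_{m,N}$ for every system of $m+1$ vectors in signature $(N,N)$. Note that $C(1)=3+2\sqrt2$, and that

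$$1+2\kappa\le C(\kappa)\le1+5\kappa\qquad\text{for }0\le\kappa\le1.\tag{9}$$

The proof of Proposition 2.3 rested on the inequality $\mu(b)\le\varepsilon+q(b-a)$. For large bundles it survives at admissible pairs, with a correction term.

**Proposition 3.3** *If $\mathcal B$ implies $(\varepsilon,x,s)$, every admissible $b$ satisfies*

$$\mu(b)\le\varepsilon+q(b-a)+2\kappa_{m,N}\sqrt{\varepsilon\,\mu(b)} .$$

*Proof.* By (5) we may assume $\mu:=\mu(b)>0$. It is enough to prove the inequality for every larger $\varepsilon$. So we also assume that $\varepsilon>0$ and that the inequality in (5) is always strict. Set

$$\kappa:=\frac{\mu-\varepsilon-q(b-a)}{2\sqrt{\varepsilon\mu}}.$$

We must show $\kappa\le\kappa_{m,N}$, and may suppose $\kappa>0$. For this we construct a system of $m+1$ vectors with depth at most $\kappa^{-2}$.

*Step 1: lifting.* Give $E\times\mathbb R^2$ the form

$$[(d,t,r),(d',t',r')]:=\tfrac12(tr'+t'r)-q(d,d'),$$

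of signature $(N+1,N+1)$. For $d\in E$ and $\delta\in\mathbb R$, let $p(d,\delta):=(d,1,q(d)+\delta)$. Then

$$2\,[p(d,\delta),p(d',\delta')]=q(d-d')+\delta+\delta'.$$

Put $p^0:=(0,0,1)$ and $p^i:=p(a^i,\varepsilon_i)$ for $1\le i\le m$. By additivity, $[p^i,p^j]\ge0$ for $0\le i,j\le m$. The vectors $\xi:=p(a,\varepsilon)/\sqrt\varepsilon$ and $\omega:=p(b,-\mu)/\sqrt\mu$ satisfy

$$[\xi,\xi]=1,\quad[\omega,\omega]=-1,\quad[\xi,\omega]=-\kappa,\quad[p^i,\omega]\ge0,\quad[p^0,\omega]>0 .$$

Suppose that $[u,u]=0$, that $[p^0,u]>0$ and that $[p^i,u]\ge0$ for all $i$. Then $u$ is a positive multiple of $p(b',0)$ for an admissible $b'$. By our assumption on (5), $[\xi,u]>0$.

*Step 2: passing to $\omega^\perp$.* Let

$$\mathcal D:=\{u\in\omega^\perp:\ [p^i,u]\ge0\text{ for }0\le i\le m\}.$$

Take $u\in\mathcal D$ with $[u,u]\ge0$, and suppose that at least one of $[u,u]$ and $[p^0,u]$ is positive. Step 1 applies to $u+\sqrt{[u,u]}\,\omega$ and gives $[\xi,u]>\kappa\sqrt{[u,u]}$.

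The vector $\eta:=(\xi-\kappa\omega)/\sqrt{1+\kappa^2}$ lies in $\omega^\perp$ and has $[\eta,\eta]=1$. In terms of $\eta$, the last inequality reads

$$\sqrt{1+\kappa^2}\ [\eta,u]>\kappa\sqrt{[u,u]}.\tag{10}$$

The projections $\tilde p^i:=p^i+[p^i,\omega]\,\omega$ lie in $\omega^\perp$ and satisfy

$$[\tilde p^i,\tilde p^j]=[\tilde p^i,p^j]=[p^i,p^j]+[p^i,\omega][p^j,\omega]\ge0,$$

with strict inequality when $j=0$. Hence (10) applies to each of them, and $[\eta,\tilde p^i]>0$.

*Step 3: the system.* On $F:=\{\omega,\eta\}^\perp$, the form $\beta:=-[\cdot,\cdot]$ has signature $(N,N)$. Write

$$\tilde p^i=[\eta,\tilde p^i]\,(\eta+k^i),\qquad k^i\in F.$$

The inequalities $[\tilde p^i,\tilde p^j]\ge0$ say that $k^0,\dots,k^m$ is a system.

Let $h$ belong to its polar, with $\beta(h)<0$. Then $u:=\eta+h$ lies in $\mathcal D$, and it has $[\eta,u]=1$ and $[u,u]=1-\beta(h)>0$. By (10), $-\beta(h)<\kappa^{-2}$. So the depth is at most $\kappa^{-2}$, and Lemmas 3.1 and 3.2 give $\kappa\le\kappa_{m,N}$. □

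We can now state the converse. It also controls the distance from $\hat x$ to $x$, in the manner of the Brøndsted–Rockafellar theorem.

**Theorem 3.4** *Let $\mathcal B$ be an additive bundle of $m$ triplets in dimension $N$ that implies $(\varepsilon,x,s)$. For every $\lambda>0$ there is a convex sum with*

$$\hat\varepsilon+\frac1{2\lambda}\|\hat x-x\|^2+\frac\lambda2\|\hat s-s\|^2\ \le\ C(\kappa_{m,N})\,\varepsilon\ \le\ (3+2\sqrt2)\,\varepsilon .\tag{11}$$

*Moreover, the bound $\hat\varepsilon\le C(\kappa_{m,N})\,\varepsilon$ is met by a convex sum with $\hat s=s$, and also by one with $\hat x=x$.*

*Proof.* For $\alpha\in\Delta$, put

$$d_\pm:=\tfrac12\big(\hat x-x\pm\lambda(\hat s-s)\big),\qquad b(\alpha):=a+(d_-,-d_-/\lambda).$$

Then $\hat a-b(\alpha)=(d_+,d_+/\lambda)$. Lemma 2.1 provides $\alpha$ such that $b=b(\alpha)$ has margin $\mu(b)=\hat\varepsilon+\|d_+\|^2/\lambda\ge0$.

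Since $q(b-a)=-\|d_-\|^2/\lambda$, the number $R:=\mu(b)-q(b-a)$ is the left-hand side of (11), and $R\ge\mu(b)$. Proposition 3.3 gives $R\le\varepsilon+2\kappa_{m,N}\sqrt{\varepsilon R}$. Solving for $\sqrt R$ yields (11).

For the last assertion, let $\lambda\to\infty$ or $\lambda\to0$, and take a cluster point of the weights. □

**Remark 3.5** By (3), on the set $\{\alpha\in\Delta:\hat s=s\}$ we have $\hat\varepsilon=\sum_i\alpha_i[\varepsilon_i+\langle z^i,w^i-s\rangle]$. The best convex sum for a given $s$ is thus found by a linear program, whereas the condition in (5) ranges over a nonconvex set.

## 4 Sharpness analysis

The passage from bundles to systems can be reversed.

**Lemma 4.1** *Let $k^1,\dots,k^m$ be a system in $(E,q)$ of depth at most $c<\infty$. Then $a^i:=k^i$ and $\varepsilon_i:=1-q(k^i)$ define an additive bundle with loss at least $C(c^{-1/2})$. The bundle is exact if $q(k^i)=1$ for all $i$.*

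*Proof.* Additivity follows from $\varepsilon_i+\varepsilon_j+q(k^i-k^j)=2-2q(k^i,k^j)$. By (3) with $b=0$, every convex sum with $\hat s=0$ has $\hat\varepsilon=1$.

Let $b$ be admissible, with $q(b)=-\gamma<0$. Then $2q(k^i,b)\le1-\gamma$ for all $i$. We must have $\gamma<1$, since otherwise the whole ray through $b$ would lie in the polar. Hence $2b/(1-\gamma)$ is in the polar, and $4\gamma\le c(1-\gamma)^2$. This amounts to $\gamma\le1/C(c^{-1/2})$. By (5), the bundle implies $(1/C(c^{-1/2}),0,0)$. □

**Proposition 4.2** *Let $\delta>0$.*

*(i) For every $N\ge1$, some additive bundle has loss at least $3+2\sqrt2-\delta$. For $N=1$, the bundle $\{(2,1,-1),(2,-1,1)\}$ has loss $3+2\sqrt2$.*

*(ii) For every $N\ge2$, some exact bundle has loss at least $3-\delta$.*

*Proof.* (i) Fix $\rho<1$, and take a finite set $U$ of unit vectors whose convex hull contains the ball of radius $\rho$ about $0$. The vectors $(0|u)$, $u\in U$, form a system. Every $(P|Q)$ in its polar has $\|Q\|\le1/\rho$, so the depth is at most $\rho^{-2}$. Apply Lemma 4.1 and let $\rho\to1$. For $N=1$ we can take $U=\{\pm1\}$ and $\rho=1$.

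(ii) For a unit vector $u$, let $\phi(u):=(2uu^\top-I)e_1$. This map doubles the angle with $e_1$. It is even, and for $N\ge2$ it maps the unit sphere onto itself. The operator norm of $uu^\top-u'u'^\top$ is the sine of the angle between $u$ and $u'$, so

$$\|\phi(u)-\phi(u')\|\le2\|u-u'\|.$$

Hence the vectors $k(u):=\frac1{\sqrt3}(2u\,|\,\phi(u))$ satisfy $q(k(u))=1$ and $q(k(u)-k(u'))\ge0$. Any finite family of them is therefore a system.

Take a finite symmetric set $U$ such that $\mathrm{conv}\,\phi(U)$ contains the ball of radius $\rho$ about $0$. For $(P|Q)$ in the polar, averaging the constraints of $u$ and $-u$ gives $-\langle\phi(u),Q\rangle\le\sqrt3$. The depth is thus at most $3\rho^{-2}$. Finally, $C(1/\sqrt3)=3$. □

**Remark 4.3** Additivity cannot be dropped. For $N=1$ and $R>1$, the two triplets $(R^2+1,\pm R,\mp R)$ are consistent with the identity operator. Their only convex sum with $\hat s=0$ has $\hat\varepsilon=1$. Admissible pairs satisfy $R|y-v|\le1+yv$, whence $-yv\le1/(4R^2)$. So the loss is at least $4R^2$.

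The bundles of Proposition 4.2 use fine nets of the sphere. To find smaller ones, let $U^\circ:=\{y:\langle u,y\rangle\le1\text{ for all }u\in U\}$. Call two finite symmetric sets $U,V\subset\mathbb R^n$ a *$c$-pair* if

$$\mathrm{conv}\,U\subset V^\circ\subset c\,\mathrm{conv}\,U .$$

Equivalently, the inner product is at most $1$ on $U\times V$ and at most $c$ on $V^\circ\times U^\circ$. The notion is therefore symmetric in $U$ and $V$. The recursion in the next proof is the one that shows the tightness of the Figiel–Lindenstrauss–Milman inequality [6], [10].

**Lemma 4.4** *Let $n_0\ge1$ and $j\ge0$ be integers. For $1\le n\le4^jn_0$, there is a $\sqrt{2n_0}$-pair in $\mathbb R^n$ whose sets have at most $\frac14(8n_0)^{2^j}$ elements each.*

*Proof.* Suppose $j=0$. The Hartley matrix, with entries $H_{lr}=n^{-1/2}(\cos\frac{2\pi lr}n+\sin\frac{2\pi lr}n)$, is orthogonal, and $|H_{lr}|\le\sqrt{2/n}$. Let $U$ consist of the columns of $\pm\sqrt{n/2}\,H$, and let $V:=\{\pm e_l\}$. Then $U\subset V^\circ$. Vectors in $V^\circ$ have norm at most $\sqrt n$, and vectors in $U^\circ$ have norm at most $\sqrt2$. This settles the case $j=0$.

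Given $c$-pairs $(U_1,V_1)$ and $(U_2,V_2)$ in orthogonal spaces, $(U_1\times U_2,\,V_1\cup V_2)$ is a $c$-pair in their sum, because both the convex hull and the polar are products. By symmetry, so is $(U_1\cup U_2,\,V_1\times V_2)$.

For $n\le4^{j+1}n_0$, split the coordinates into at most four groups of size at most $4^jn_0$. Combine their pairs two by two with the first operation, and combine the results with the second. If the original sets have at most $M$ elements, the final ones have at most $4M^2$. The bound follows by induction. □

**Proposition 4.5** *If $4\le N\le4^jn_0+3$, there is an exact bundle in dimension $N$ with at most $12+\frac12(8n_0)^{2^j}$ elements and with loss at least*

$$1+2\,(48+\sqrt{2n_0})^{-1/2}.$$

*Proof.* Let $n:=N-3$ and $c_0:=\sqrt{2n_0}$, and take $(U,V)$ from Lemma 4.4. On $F_1:=\mathbb R^n\times\mathbb R^n\times\mathbb R$, use the quadratic form $\langle x,y\rangle+t^2$, of signature $(n+1,n)$. Consider the vectors

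$$(2u,0,1)\quad(u\in U),\qquad(0,2v,-1)\quad(v\in V).$$

Two vectors of the same type, equal or not, have product $1$. Two of different types have product $2\langle u,v\rangle-1\le1$. If $(x,y,t)$ is in the polar of this system, then

$$|t|\le1,\qquad y\in(1-t)U^\circ,\qquad x\in(1+t)V^\circ.$$

So its depth is at most $c_0$.

To balance the signature, take $F_2:=\mathbb R^2\times\mathbb R^3$ with the form $\|P\|^2-\|Q\|^2$, and the twelve vectors

$$\Big(\pm\tfrac{\sqrt{17}}4\big(\cos\tfrac{\pi l}6,\ \sin\tfrac{\pi l}6\big),\ Q_l\Big),\qquad l=1,\dots,6.$$

Here $Q_1,\dots,Q_6$ enumerate $\pm\frac14e_1,\pm\frac14e_2,\pm\frac14e_3$. Each of the twelve vectors has square $1$, and distinct ones have product at most $\frac{17\sqrt3}{32}+\frac1{16}<1$. Averaging over the sign shows that every $(P,Q)$ in the polar has $\|Q\|_\infty\le4$. So the depth is at most $48$.

The orthogonal sum $F_1\oplus F_2$ has signature $(N,N)$, hence is isometric to $(E,q)$. The union of the two systems is a system in this sum. Its polar is the product of the two polars, so its depth is at most $c_0+48$. All its vectors have square $1$. Lemma 4.1 and (9) finish the proof. □

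Let $\Gamma(m,N)$ be the supremum of the loss over additive bundles with at most $m$ elements in dimension $N$. Let $\Gamma_0(m,N)$ be the same supremum over exact bundles.

**Theorem 4.6**

*(i) For every $N\ge1$, $\ \sup_m\Gamma(m,N)=3+2\sqrt2$. For every $N\ge2$, $\ 3\le\sup_m\Gamma_0(m,N)\le3+2\sqrt2$.*

*(ii) For a sequence of positive integers $m_N$, the following are equivalent as $N\to\infty$:*

$$\Gamma(m_N,N)\to1,\qquad\Gamma_0(m_N,N)\to1,\qquad\log m_N=o(\sqrt N).$$

*Proof.* Part (i) combines Theorem 3.4 and Proposition 4.2.

For (ii), Theorem 3.4 and (9) give $1\le\Gamma_0(m,N)\le\Gamma(m,N)\le1+5\kappa_{m,N}$. So the third statement implies the first, and the first implies the second.

Suppose now that $\log m_N\ge\delta\sqrt N$ for some $\delta>0$ and infinitely many $N$. Fix $n_0$ with $2\log(8n_0)/\sqrt{n_0}<\delta$. For $N\ge n_0$, the least $j\ge0$ with $4^jn_0\ge N$ satisfies $2^j\le2\sqrt{N/n_0}$. The bundle of Proposition 4.5 then has at most $e^{\delta\sqrt N}$ elements once $N$ is large. Its loss exceeds $1$ by an amount independent of $N$, so the second statement fails. □

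## 5 Certificates for variational inequalities

Prior knowledge about $T$ reduces the set of consistent operators, so a bundle may imply more. We now show that a converse persists when both the feasible set and the values of $T$ are constrained.

Let $X\subset\mathbb R^N$ be compact and convex, and let $W=-W$ be convex. No relation between $X$ and $W$ is assumed. Denote by $\mathcal M(W)$ the class of maximal monotone operators with domain $\mathbb R^N$ and values in $W$. For $x\in X$, an exact bundle in $X\times W$ and $\alpha\in\Delta$, put

$$\mathrm{gap}_T(x):=\sup_{y\in X,\ v\in T(y)}\langle v,x-y\rangle,\qquad \mathrm{res}(\alpha):=\max_{y\in X}\sum_i\alpha_i\langle w^i,z^i-y\rangle .$$

In the language of [11], $\alpha$ is an accuracy certificate and $\mathrm{res}(\alpha)$ is its residual. Monotonicity gives $\mathrm{gap}_T(\hat x)\le\mathrm{res}(\alpha)$ for every consistent $T$.

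**Theorem 5.1** *Let $\mathcal B$ be an exact bundle in $X\times W$, and let $x\in X$. If $\mathrm{gap}_T(x)\le\varepsilon$ for every consistent $T\in\mathcal M(W)$, then $\mathrm{res}(\alpha)\le24\,\varepsilon$ for some $\alpha\in\Delta$.*

*Proof.* By Lemma 2.2 such operators exist, so $\varepsilon\ge0$. The same lemma shows that

$$\langle v,x-y\rangle\le\varepsilon\qquad\text{for every admissible }(y,v)\in X\times W.\tag{12}$$

Given $\bar y\in X$, put $r_j:=\langle w^j,z^j-\bar y\rangle$. For an index $i$ and $t\in[0,1]$, the pair $b_t:=(\bar y+t(z^i-\bar y),\,tw^i)$ lies in $X\times W$. Direct expansion gives

$$q(a^j-b_t)=(1-t)(r_j-tr_i)+t\,q(a^i-a^j)\ \ge\ (1-t)(r_j-tr_i).\tag{13}$$

*Step 1.* Take $\bar y=x$ and $\nu:=\min_jr_j$. We claim that $\nu\le14\varepsilon$, and may assume $\nu>0$.

Divide $w^1$ by $\max_j|\langle w^1,z^j-x\rangle|/r_j$, which is at least $1$, and change its sign if necessary. This gives $v^0\in W$ and an index $i$ with

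$$|\langle v^0,z^j-x\rangle|\le r_j\ \text{ for all }j,\qquad\langle v^0,z^i-x\rangle=r_i .$$

Let $t:=\nu/(7r_i)\le\frac17$ and $(y,v):=b_t-(0,\frac9{14}v^0)$. This pair lies in $X\times W$. It is admissible, because (13) gives

$$q(a^j-(y,v))\ge\tfrac67\big(r_j-\tfrac\nu7\big)-\tfrac9{14}\big(r_j+\tfrac\nu7\big)=\tfrac3{14}(r_j-\nu)\ge0 .$$

By (12), $\varepsilon\ge\langle v,x-y\rangle=\frac\nu7(\frac9{14}-t)\ge\frac\nu{14}$, as claimed.

*Step 2.* Now let $\bar y\in X$ be any point with $r:=\min_jr_j>0$. By Step 1, some index $i$ has $\langle w^i,z^i-x\rangle\le14\varepsilon$. For $t:=r/(4r_i)\le\frac14$, the pair $b_t$ is admissible by (13). Then (12) gives

$$\varepsilon\ge t\big(r_i-\langle w^i,z^i-x\rangle-tr_i\big)\ge\tfrac r4-\tfrac14\big(14\varepsilon+\tfrac r4\big),$$

that is, $r\le24\varepsilon$.

We have shown that $\max_{\bar y\in X}\min_j\langle w^j,z^j-\bar y\rangle\le24\varepsilon$. By the minimax theorem, the left-hand side equals $\min_\alpha\mathrm{res}(\alpha)$. □

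For $N\ge2$ the factor cannot be lowered below $3$. To see this, take the bundles of Proposition 4.2(ii), with $x=0$ and with large balls about $0$ as $X$ and $W$. The guaranteed gap is at most $\frac13+o(1)$, while every residual is at least $1$.

**Corollary 5.2** *Consider a deterministic method that queries an oracle at finitely many points of $X$, at least one, and returns $x\in X$. Suppose that $\mathrm{gap}_T(x)\le\varepsilon$ for every $T\in\mathcal M(W)$ and every oracle for $T$. Then the answers of each run admit a certificate with residual at most $24\varepsilon$.*

*In particular, the same queries minimize over $X$, to accuracy $24\varepsilon$, any convex $f:\mathbb R^N\to\mathbb R$ whose subgradients lie in $W$.*

*Proof.* Every $T\in\mathcal M(W)$ consistent with the answers has an oracle that reproduces the run. So Theorem 5.1 applies. For $T=\partial f$, convexity gives $f(\hat x)-\min_Xf\le\mathrm{res}(\alpha)$. □

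## 6 Conclusions and Perspectives

For additive bundles, no rule of inference can improve the accuracy certified by convex sums by more than the factor $3+2\sqrt2$. In high dimension the gain is negligible unless the bundle has $\exp(\Omega(\sqrt N))$ elements. Three points remain open.

1. The best constant for exact bundles lies between $3$ and $3+2\sqrt2$. Applied to a $1$-pair, the first construction in Proposition 4.5 gives a system of depth $1$ whose vectors all have square $1$. Its signature, however, is $(n+1,n)$, one dimension away from what an exact bundle requires.

2. Below the threshold, our rates do not match. Taking $j=0$ and $n_0=N-3$ in Proposition 4.5 shows that $\Gamma_0(4N,N)-1$ is at least of order $N^{-1/4}$. Theorem 3.4 bounds it by a multiple of $N^{-1/6}(\log N)^{1/3}$.

3. We have not optimized the constant $24$, and Corollary 5.2 does not cover randomized methods.

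We close with the related work. Martínez-Legaz and Svaiter [9] proved that, in finite dimension, the intersection of the maximal monotone extensions of a monotone set is its smallest representable extension. For exact bundles this contains the case $\varepsilon=0$ of Theorem 3.4.

Nemirovski, Onn and Rothblum [11] introduced accuracy certificates. They showed that a black-box method for convex minimization with guaranteed accuracy possesses them. Theorem 5.1 is a counterpart for the gap of a monotone variational inequality, where we have seen that a lossless converse is false. Since the gap of $\partial f$ can be smaller than $f-\min_Xf$, lower complexity bounds for minimization do not pass directly to variational inequalities; see the discussion in [8, Appendix G]. On the class $\mathcal M(W)$, Corollary 5.2 transfers deterministic lower bounds for every choice of $X$ and $W$.

The lifting in Proposition 3.3 is the standard conformal embedding of pseudo-Riemannian geometry. Under it, convex sums correspond to convex hulls in pseudo-hyperbolic space, as studied in [1] and [14], although we use no result from those works. Finally, the threshold in Theorem 4.6(ii) parallels the theorem of [6] that a symmetric polytope in $\mathbb R^n$ has $\exp(\Omega(\sqrt n))$ vertices or facets.
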